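\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{pf}{\par\noindent{\bf Proof.}}{\hfill$\Box$\par\medskip}
\newcommand{\diag}{{\rm diag}}

\title{\bf Entropic Geometry from a Product Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf Abstract.}
We give a short proof of Coecke's reconstruction of probability from logic, in every finite dimension $n\geq 2$. It rests on one formula:
\begin{center}
State = Normalized Product of Nested Partial Statements
\end{center}
We show: 1.~This formula is an order-isomorphism from Coecke's poset $D_A$ onto the Bayesian order $(\Delta^n,\sqsubseteq)$ if $A$ is the powerset of $\{1,\ldots,n\}$, and onto the spectral order $(\Omega^n,\sqsubseteq)$ if $A$ is the lattice of subspaces of $\mathbb{C}^n$; 2.~In both cases, an order-automorphism which fixes every pure state and preserves entropy is the identity. One argument covers classical and quantum states, and it involves no suprema.

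\section{Introduction}

B.~Coecke and K.~Martin ordered the probability distributions $\Delta^n$ and the density matrices $\Omega^n$ by how informative they are \cite{CM,CM2}. Coecke then built a poset $D_A$ out of a logic $A$, by attaching degrees of certainty to chains of propositions \cite{Coe}. His thesis that probability consists of logic, partial knowledge and entropy comes down to two claims, for finite $n\geq2$:
\begin{enumerate}
\item {\it Logic yields the order.} $D_A\cong(\Delta^n,\sqsubseteq)$ for the powerset $A={\rm P}(\{1,\ldots,n\})$, and $D_A\cong(\Omega^n,\sqsubseteq)$ for the subspace lattice $A=\mathbb{L}^n$ (\cite{Coe} Theorems 6.4 and 6.7).
\item {\it Order and entropy yield the numbers.} No order-automorphism of $\Delta^n$ other than the identity fixes each pure state and preserves entropy (\cite{Coe} Corollary 5.2).
\end{enumerate}
We prove the first as Theorem \ref{th:states} and the second as Theorem \ref{th:rigid}. We also recover the classification of all order-automorphisms (Theorem \ref{th:iso}). The last two theorems hold for $\Omega^n$ as well.

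The only earlier proof known to us is that of \cite{Coe}, which omits the quantum case. It derives both claims from a decomposition of each state as a {\it supremum\/} of two-valued states, its coordinates (\cite{Coe} Theorem 4.3). This takes a calculus of ordered partitions, a degeneration lemma from \cite{CM}, and the construction of a permutation which sorts both a state and an arbitrary upper bound of its coordinates. A description of the possible sets of coordinates is needed next.

We {\it multiply\/} the coordinates instead, and all of these steps drop out. The product is a diagonal matrix from whose eigenvalues and eigenspaces the element of $D_A$ can be read off. The second claim is then proved inside $D_A$, where the order is pointwise. Beyond definitions we use nothing from \cite{Coe,CM,CM2}; the one outside theorem we need is that a Hermitian matrix has an orthonormal eigenbasis.

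Several ideas are borrowed. Reading degrees of certainty as ratios of successive probabilities is due to \cite{Coe}, where the existence of the isomorphism in Lemma \ref{lm:ratios} is also noted without proof. The coordinate axes, and their recognition by means of chains and pure states, come from there too. That $\Delta^n$ consists of $n!$ glued copies of the monotone states is observed in \cite{CM2}, and describing density matrices by flags is standard, see e.g.~\cite{Hey}. Each factor of our product is an instance of J.~Pearl's virtual evidence \cite{Pearl,Jac}. J.~van de Wetering has used updating on evidence to define a different order on states \cite{Wet}.

\section{Preliminaries}

Fix $n\geq2$. The pair $(X,A)$ of {\it states\/} and {\it logic\/} will be one of the following.
\begin{itemize}
\item {\it Classical case.} $X=\Delta^n$ and $A={\rm P}(\{1,\ldots,n\})$. We regard distributions as diagonal matrices and subsets as coordinate subspaces of $\mathbb{C}^n$. A {\it frame\/} is the standard basis listed in any order.
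\item {\it Quantum case.} $X=\Omega^n$, the positive operators of trace one on $\mathbb{C}^n$, and $A=\mathbb{L}^n$, all subspaces of $\mathbb{C}^n$. A {\it frame\/} is any ordered orthonormal basis.
\end{itemize}
Write $\Lambda^n$ for the distributions with $\lambda_1\geq\ldots\geq\lambda_n$. In a suitable frame any given state equals $\diag(\lambda)$ with $\lambda\in\Lambda^n$. Its {\it entropy\/} (Shannon or von Neumann) is $-\sum_i\lambda_i\log\lambda_i$.

\begin{definition}\label{df:order}
States $x,y\in X$ satisfy $x\sqsubseteq y$ iff there is a frame in which $x=\diag(\lambda)$ and $y=\diag(\nu)$, with $\lambda,\nu\in\Lambda^n$ and
\begin{equation}\label{eq:order}
\lambda_i\,\nu_{i+1}\leq\lambda_{i+1}\,\nu_i\qquad(1\leq i<n).
\end{equation}
\end{definition}
Classically this is the Bayesian order, \cite{Coe} Definition 2.1. In the quantum case it is the spectral order, \cite{CM2} Definition 3.10: the frame is an eigenbasis, suitably reordered, of the non-degenerate observable which there commutes with both states.

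\medskip\noindent
{\bf Coecke's procedure}. Let $A$ be a bounded poset whose maximal chains all have $n+1$ elements, as is the case for our two logics. Call these chains $a=(0=a_0<a_1<\ldots<a_n=1)$ {\it flags}. The set of {\it weights\/} is
\[
G:=\bigl\{\gamma\in[0,1]^{n-1}\bigm|\gamma_i=1\mbox{ and }i<j\mbox{ imply }\gamma_j=1\bigr\},
\]
ordered pointwise. An index $i$ is {\it active\/} for $\gamma$ if $\gamma_i>0$ and $\gamma_j<1$ for all $j<i$. The elements of $D_A$ are the pairs $[a,\gamma]$ of a flag and a weight, subject to the identification
\[
[a,\gamma]=[b,\varphi]\ \Longleftrightarrow\ \gamma=\varphi\mbox{ and }a_i=b_i\mbox{ for all active }i.
\]
We put $x\sqsubseteq y$ iff $x=[a,\gamma]$ and $y=[a,\varphi]$ for some common flag $a$ and weights $\gamma\leq\varphi$.\footnote{In \cite{Coe} \S6, $G$ is ${\rm Cl}_\top([0,1]^{n-1})$, the active indices are $I(\vec\gamma)\cup\{\iota(\vec\gamma)\}$, and $D_A$ is $\overline{[A^*_{0,1},[0,1]]}$. Removing the bounds of $A$ and reversing its order, as is done there, only changes how flags are written.} For completeness we include Coecke's argument that this is an order.

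\begin{proposition}
$D_A$ is a poset with least element $\bot=[a,(0,\ldots,0)]$.
\end{proposition}
\begin{pf}
Only transitivity is not immediate. Let $\alpha\leq\gamma\leq\beta$ and $[a,\gamma]=[b,\gamma]$. Let $m$ be the first index with $\gamma_m=1$, or $m=n$ if there is none. Then $a_m=b_m$, so $d:=(b_0,\ldots,b_m,a_{m+1},\ldots,a_n)$ is a flag. No index beyond $m$ is active for $\beta$, and an index $i\leq m$ which is active for $\alpha$ is active for $\gamma$. Hence $[a,\alpha]=[d,\alpha]\sqsubseteq[d,\beta]=[b,\beta]$.
\end{pf}

\section{Ratios and degeneration}

For $\gamma\in G$ let $\lambda^\gamma$ be the unique distribution $\lambda$ with
\begin{equation}\label{eq:rec}
\lambda_{i+1}=(1-\gamma_i)\,\lambda_i\qquad(1\leq i<n).
\end{equation}
Note that $\lambda_i>0$ iff $\gamma_j<1$ for all $j<i$.

\begin{lemma}[Ratios]\label{lm:ratios}
The map $\gamma\mapsto\lambda^\gamma$ is a bijection $G\to\Lambda^n$, and:
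\begin{enumerate}
\item $i$ is active for $\gamma$ iff $\lambda^\gamma_i>\lambda^\gamma_{i+1}$;
\item $\gamma\leq\varphi$ iff $\lambda=\lambda^\gamma$ and $\nu=\lambda^\varphi$ satisfy {\rm(\ref{eq:order})}.
\end{enumerate}
\end{lemma}
\begin{pf}
If $\lambda=\lambda^\gamma$, then $\gamma_i=1-\lambda_{i+1}/\lambda_i$ when $\lambda_i>0$, and $\gamma_i=1$ when $\lambda_i=0$ by the definition of $G$. Conversely, for any $\lambda\in\Lambda^n$ these formulas solve (\ref{eq:rec}), and they define a weight since $\gamma_i=1$ iff $\lambda_{i+1}=0$. So the map is bijective.

Item 1 follows from $\lambda_i-\lambda_{i+1}=\gamma_i\lambda_i$. For item 2, eq.(\ref{eq:rec}) gives
\[
\lambda_{i+1}\nu_i-\lambda_i\nu_{i+1}=\lambda_i\nu_i\,(\varphi_i-\gamma_i),
\]
so $\gamma\leq\varphi$ implies (\ref{eq:order}). If $\gamma\not\leq\varphi$, take the first $i$ with $\gamma_i>\varphi_i$. Then $\varphi_i<1$, so $\gamma_j\leq\varphi_j<1$ for all $j<i$. Thus $\lambda_i\nu_i>0$ and (\ref{eq:order}) fails at $i$.
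\end{pf}

\section{States from logic}

For $p\in A$ let $Q_p$ be the orthogonal projector onto $p^\perp$.

\begin{theorem}[Construction of states]\label{th:states}
In the classical and in the quantum case,
\[
\Phi[a,\gamma]:=\frac1Z\prod_{i=1}^{n-1}\bigl(I-\gamma_i\,Q_{a_i}\bigr),
\]
where $Z$ is the trace of the product, defines an order-isomorphism $D_A\to(X,\sqsubseteq)$.
\end{theorem}
\begin{pf}
A frame $(v_1,\ldots,v_n)$ spans the flag $a_i={\rm span}(v_1,\ldots,v_i)$, and every flag is spanned by a frame. As $Q_{a_i}v_j$ is $v_j$ for $i<j$ and $0$ otherwise, the product multiplies $v_j$ by $\prod_{i<j}(1-\gamma_i)$. Hence $Z\geq1$ and
\begin{equation}\label{eq:diag}
\Phi[a,\gamma]=\diag(\lambda^\gamma)\quad\mbox{in every frame which spans }a.
\end{equation}

{\it Well-definedness}. If $i$ is not active, then either $\gamma_i=0$, or an earlier factor is $I-Q_{a_m}$ and $(I-Q_{a_m})Q_{a_i}=0$. Either way the $i$-th factor can be dropped, since the factors commute. So only the active $a_i$ matter.

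{\it Surjectivity}. Each state is $\diag(\lambda)$ in some frame with $\lambda\in\Lambda^n$, and $\lambda=\lambda^\gamma$ for some $\gamma$ by Lemma \ref{lm:ratios}. Apply (\ref{eq:diag}).

{\it Injectivity}. The state $\Phi[a,\gamma]$ determines its decreasing list of eigenvalues $\lambda^\gamma$, and hence $\gamma$. If $i$ is active then $\lambda^\gamma_i>\lambda^\gamma_{i+1}$, so $a_i$ is determined too: it is the sum of the eigenspaces with eigenvalue at least $\lambda^\gamma_i$.

{\it Order}. By (\ref{eq:diag}) and Lemma \ref{lm:ratios}, a frame spanning $a$ witnesses $x\sqsubseteq y$ in Definition \ref{df:order} iff $x=\Phi[a,\gamma]$ and $y=\Phi[a,\varphi]$ with $\gamma\leq\varphi$. The existence of such a flag $a$ is the definition of $\Phi^{-1}(x)\sqsubseteq\Phi^{-1}(y)$.
\end{pf}

\noindent
{\bf Interpretation}. The factor $I-tQ_p$ expresses ``$p$ holds, to degree $t$'': it scales the likelihood of everything orthogonal to $p$ by $1-t$. Thus $\Phi[a,\gamma]$ is the uniform prior updated on $n-1$ nested statements. The identifications in $D_A$ discard the statements which have no effect, namely those of degree $0$ and those implied by an earlier certainty.

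\medskip\noindent
{\bf The geometric picture}. In $\Delta^3$ the flag through $\{1\}$ and $\{1,2\}$ with weight $(s,t)$ gives, before normalization, the entrywise product
\[
(1,\,1-s,\,1-s)\cdot(1,\,1,\,1-t)=\bigl(1,\,1-s,\,(1-s)(1-t)\bigr).
\]
These states fill one of the six triangles of the barycentric subdivision. It meets its two neighbours along $s=0$ and $t=0$, and $s=1$ is a vertex of $\Delta^3$.

\section{Axes}

From now on we identify $X$ with $D_A$. Since $[a,\gamma]\sqsubseteq[a,(1,\ldots,1)]$, the maximal elements are those of weight $(1,\ldots,1)$. These are the {\it pure states\/} $e_q$, the projectors onto the atoms $q=a_1$ of $A$.

For $p\in A\setminus\{0,1\}$ of dimension $k$, and a flag $a$ through $p$, put
\[
c(p,t):=[a,(0,\ldots,0,t,0,\ldots,0)]=\tfrac1Z(I-tQ_p),
\]
with $t$ in position $k$. We allow all $t>0$ for which this list is a weight, that is $0<t<1$, and also $t=1$ if $k=n-1$. These {\it axis points\/} form the {\it $p$-axis}.\footnote{The axes of \cite{Coe} are these sets with their missing endpoints added.} The only active index is $k$, so the flags representing $c(p,t)$ are exactly those through $p$. By the definition of the order on $D_A$,
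\begin{equation}\label{eq:test}
c(p,t)\sqsubseteq x\ \Longleftrightarrow\ x=[a,\gamma]\mbox{ for some $a,\gamma$ with }a_k=p\mbox{ and }\gamma_k\geq t.
\end{equation}

\begin{lemma}[Axes]\label{lm:axes}
Write ${\downarrow}x=\{y\mid y\sqsubseteq x\}$.
\begin{enumerate}
\item A state $x\neq\bot$ is an axis point iff ${\downarrow}x$ is a chain.
\item $c(p,t)\sqsubseteq e_q$ iff $q\leq p$.
\item States which lie above the same axis points are equal.
\item Entropy decreases strictly along each axis.
\end{enumerate}
\end{lemma}
\begin{pf}
1.~Below $c(p,t)$ lie only $\bot$ and the $c(p,s)$ with $s\leq t$, and these form a chain. If $[a,\gamma]\neq\bot$ is not an axis point, then $\gamma$ has two positive entries $\gamma_k$ and $\gamma_l$. For small $t$, both $c(a_k,t)$ and $c(a_l,t)$ lie below it, and their weights are incomparable.

2.~By (\ref{eq:test}), both sides say that some flag contains $q$ and $p$.

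3.~Let the states be $[a,\gamma]$ and $[b,\varphi]$. If $0<t<\gamma_k$, then $c(a_k,t)$ lies below the first, hence below the second. By (\ref{eq:test}), $\varphi_k\geq t$, and $[b,\varphi]$ is represented by a flag through $a_k$. The former fact gives $\gamma\leq\varphi$, so $\gamma=\varphi$ by symmetry. The latter then gives $a_k=b_k$ for every active $k$.

4.~The state $c(p,t)$ spreads the mass $s=k/(n-(n-k)t)$ evenly over $p$, and the rest evenly over $p^\perp$. This $s$ increases strictly with $t$. The entropy is $s\log\frac ks+(1-s)\log\frac{n-k}{1-s}$, whose derivative in $s$ is $\log(1-t)<0$ for $0<t<1$.
\end{pf}

\section{Isomorphisms}

\begin{theorem}[Rigidity]\label{th:rigid}
Let $h$ be an order-automorphism of $\Delta^n$ or $\Omega^n$ which fixes every pure state. If $h$ preserves entropy, or any other map which is injective on each axis, then $h$ is the identity.
\end{theorem}
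\begin{pf}
We use the items of Lemma \ref{lm:axes}. By 1, $h(c(p,t))$ is an axis point $c(p',t')$. By 2, $p$ and $p'$ contain the same atoms, so $p'=p$. The preserved map is injective on the $p$-axis (by 4 in the case of entropy), so $t'=t$. Thus $h$ fixes all axis points. Then $x$ and $h(x)$ lie above the same axis points, and $h(x)=x$ by 3.
\end{pf}

Hence an abstract copy of the poset, equipped with its entropy and with the names of its maximal elements, can be identified with $X$ in only one way. Both claims of the introduction are now proved. The same reasoning describes the freedom that is left without entropy.

\begin{theorem}[Automorphisms]\label{th:iso}
In the classical and in the quantum case, the order-automorphisms of $X$ are exactly the maps
\begin{equation}\label{eq:aut}
[a,\gamma]\mapsto\bigl[\sigma a,\,(f_{a_1}(\gamma_1),\ldots,f_{a_{n-1}}(\gamma_{n-1}))\bigr],
\end{equation}
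where $\sigma$ is an order-automorphism of $A$ and each $f_p$, for $p\in A\setminus\{0,1\}$, is an order-automorphism of $[0,1]$. The map determines $\sigma$ and all $f_p$.
\end{theorem}
\begin{pf}
Each $f_p$ is a bijection fixing $0$ and $1$, so the new list is a weight with the same active indices. It does not depend on the inactive $a_i$, since there $\gamma_i\in\{0,1\}$. So (\ref{eq:aut}) is well defined. It is monotone and has an inverse of the same form. It sends $c(p,t)$ to $c(\sigma p,f_p(t))$, which determines $\sigma$ and $f_p$.

Conversely, let $h$ be an order-automorphism; we again use Lemma \ref{lm:axes}. By 1, $h$ permutes the axis points. Two of these are comparable iff they share an axis, so $h(c(p,t))=c(\sigma p,f_p(t))$ for a permutation $\sigma$ of $A\setminus\{0,1\}$ and increasing bijections $f_p$ between parameter intervals. Also $h(e_q)=e_{\pi q}$ for a permutation $\pi$ of the atoms, and $q\leq p\Leftrightarrow\pi q\leq\sigma p$ by 2. Since inclusion can be tested on atoms, $\sigma$ extends to an order-automorphism of $A$. It therefore preserves dimension, so $f_p$ maps $(0,1)$ or $(0,1]$ onto itself and extends to $[0,1]$. The automorphisms $h$ and (\ref{eq:aut}) agree on axis points, and hence everywhere by 3.
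\end{pf}

Classically these data are a permutation of $\{1,\ldots,n\}$ and $2^n-2$ order-automorphisms of $[0,1]$, which is \cite{Coe} Theorem 5.1.

\end{document}
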